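# An Entropy Threshold for the Initial Feasible Region of Dynamic Prediction Optimization in T-S Fuzzy Markovian Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the attainable region is lost by model predictive control with dynamic prediction optimization (DPO), whose initial feasible region is one ellipsoid per mode. The plants are quadratically stabilizable discrete-time Takagi-Sugeno fuzzy Markovian jump systems with $n$ states, $t$ rules and bounded symmetric polytopic constraints. Modes are measured, and membership grades are treated as arbitrary and unmeasured. The benchmark is the maximal $\lambda$-contractive region under nonlinear control. Let $\rho$ be the spectral radius of the zero-one pattern of the transition matrix. We prove that the loss factor has a plant-independent bound in every dimension if and only if $t\rho\lambda^2\le1$. The worst-case loss has order $\sqrt n$ below this threshold, and is infinite for large $n$ above it. At the threshold it is at most polynomial in $n$. For an irreducible chain with a symmetric pattern it is at most $2n$, whatever the numbers of modes and rules, and linear growth does occur when all transitions are possible. For the maximal feasible region ($\lambda=1$), we determine exactly which transition structures admit a bound. The main tool is a version of John's ellipsoid theorem on directed graphs.

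## 1. Introduction

Takagi-Sugeno (T-S) fuzzy Markovian jump systems (FMJSs) describe nonlinear plants whose parameters change at random instants. Under hard constraints, model predictive control (MPC) for such plants must trade the initial feasible region against online computation. Invariant ellipsoids are the usual compromise. They are recomputed online in [2], whereas [3] computes one ellipsoid off-line in an augmented state space. Cannon and Kouvaritakis [4] also optimize the dynamics of the added state, and Zhang [1] carries this dynamic prediction optimization (DPO) over to FMJSs with imperfectly matched premises.

The purpose of DPO is a large initial feasible region. It is shown in [4] that DPO recovers the largest ellipsoid that any linear feedback can keep invariant, and [1] illustrates an enlargement numerically. These results compare ellipsoids with ellipsoids. They do not say how the DPO region compares with the region of the best nonlinear controller. Polyhedral methods can approach the latter [5, 6], but their complexity is not bounded in terms of the size of the model.

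Several earlier results bear on this comparison.

- Without dynamics, the sharp factor is $\sqrt n$, by John's theorem [7].
- For one linear system, an example of Feron [8] (see [9, Example 2]) shows that invariant ellipsoids can lose a factor approaching $2n-1$. A factor of the same order bounds the ratio of peak gain to RMS gain, by a theorem of Boyd and Doyle [10].
- Nested ellipsoids for a growing convex body are constructed online in [11], with a factor that depends on the aspect ratio.
- For autonomous switched systems, a quadratic Lyapunov function overestimates the growth rate by at most $\sqrt n$ [12], and by at most the square root of the number of matrices [13]. Legat, Parrilo and Jungers [14] replace that number by the growth rate of the switching graph.

The quantity $\lambda_*=(t\rho)^{-1/2}$ used below is therefore known as a sufficient margin for quadratic stability. Those stability results do not bound the size of the ellipsoid, and the usual series that produces it can diverge at $\lambda_*$.

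This paper bounds the size of the region, for controlled systems, and shows that $\lambda_*$ is the exact limit. Under the assumptions of Section 2, the contributions are as follows.

1. *A John theorem on directed graphs is proved. Its factor $2n$ is independent of the size of the graph, the number of inputs and the conditioning of the plant (Theorem 1).*
2. *DPO captures a plant-independent fraction of the maximal $\lambda$-contractive region, in every dimension, exactly when $\lambda\le\lambda_*$. Above $\lambda_*$, no fixed number of ellipsoids per mode suffices (Theorem 2).*
3. *For the maximal feasible region, such a guarantee exists exactly when there is one rule and no mode lies on two different cycles. If, moreover, every mode lies on a cycle, the worst-case loss is between $(2n-1)^d$ and $(2n)^d$, where $d$ is the largest number of cycles met by a path (Theorem 3).*
4. *For sector-nonlinearity models over an irreducible chain, the number of rules drops out if the benchmark contracts term by term (Theorem 4).*

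Section 2 formulates the problem. Section 3 proves the John theorem, and Section 4 applies it to DPO and constructs worst-case plants. Section 5 gives an example and Section 6 concludes.

**Notation.** For $Q\succeq0$, $\mathcal E(Q)=\{Q^{1/2}v:\|v\|_2\le1\}$. All ellipsoids have this form, so they are centered and may be degenerate. Recall that $x\in\mathcal E(Q)$ iff $xx^T\preceq Q$, and $G\mathcal E(S)\subseteq\mathcal E(Q)$ iff $GSG^T\preceq Q$. For a matrix $T$, $|T|=(T^TT)^{1/2}$ and $\|T\|_1=\operatorname{tr}|T|$. A contraction is a matrix of spectral norm at most one. Standard basis vectors are written $\mathbf e_k$, and the unit cube is $\{\|x\|_\infty\le1\}$.

## 2. Problem Formulation and Preliminaries

### 2.1 System Model

Consider the FMJS
$$x_{s+1}=\sum_{h=1}^t\theta_h(s)\,(A_{ih}x_s+B_{ih}u_s),\qquad i=\zeta_s,\tag{1}$$
with $x_s\in\mathbb R^n$ and $u_s\in\mathbb R^m$. The mode $\zeta_s$ is a Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{ij}$, and we write $i\to j$ if $p_{ij}>0$. The controller measures $x_s$ and $\zeta_s$. As in the min-max formulation of [1], the design must work for all membership grades. Thus $\theta(s)$ is an arbitrary point of the simplex and is not available to the controller.

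Put $z=(x,u)$, $\Pi z=x$ and $G_{ih}=[A_{ih}\ \ B_{ih}]$. The hard constraint is $z_s\in\mathcal Z$, where $\mathcal Z=-\mathcal Z$ is a bounded polytope with the origin in its interior.

Let $\mathbb A$ be the adjacency matrix of the graph $i\to j$, and call its strongly connected components *classes*. Three constants depend only on this graph.

- $\rho\ge1$ is the spectral radius of $\mathbb A$. Hence $\log(t\rho)$ is the topological entropy of the admissible sequences of modes and rules.
- $d$ is the largest number of classes visited by a path. It equals $1$ for an irreducible chain.
- On each class that contains an edge, let $l,r$ be the left and right Perron vectors of its block of $\mathbb A$, and let $\kappa_i=(l_i/r_i)^{1/4}$. Then $\chi$ is the largest ratio $\kappa_i/\kappa_j$ within a class. It equals $1$ if $\mathbb A$ is symmetric, or if each such class is a cycle.

### 2.2 DPO-Based Control Law

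A *DPO design* has a controller state $\eta$ of any dimension and uses the predictions
$$u=K_ix+\mathcal C_i\eta,\qquad \eta^+=\sum_h\theta_h\mathcal A_{ihj}\eta\qquad(i\to j).$$
It also specifies matrices $\mathcal P_i\succ0$ such that
$$\Xi_{ihj}^T\mathcal P_j\Xi_{ihj}\prec\mathcal P_i\quad\text{for all } h \text{ and } i\to j,\qquad \Xi_{ihj}=\begin{bmatrix}A_{ih}+B_{ih}K_i&B_{ih}\mathcal C_i\\0&\mathcal A_{ihj}\end{bmatrix},\tag{2}$$
and such that $(x,u)\in\mathcal Z$ whenever $(x,\eta)\in\mathcal E(\mathcal P_i^{-1})$. Online, $\eta$ is chosen anew at each step subject to $(x_s,\eta)\in\mathcal E(\mathcal P_i^{-1})$. The matrices $\mathcal A_{ihj}$ are never implemented, so they may depend on the plant rule, as in [4]. The *initial feasible region* $\Sigma_i$ is the projection of $\mathcal E(\mathcal P_i^{-1})$ onto $x$.

**Remark 1.** In [1, Section 4.1], (2) is imposed only after averaging over $j$ with weights $p_{ij}$. This does not enforce hard constraints. Take a scalar plant with $A_1=2$, $A_2=0$, $B_i=0$, $p_{i1}=0.1$, $p_{i2}=0.9$ and $|x|\le4$. The averaged condition holds with $\mathcal P_1=1$ and $\mathcal P_2=0.1$, and both ellipsoids are admissible. Yet every nonzero state in mode 1 leads to a violation with positive probability. We therefore require invariance on each transition, as in [6].

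### 2.3 Preliminaries

**Definition 1.** The plant is *quadratically stabilizable* if there are $K_i$ and $M_i\succ0$ with
$$(A_{ih}+B_{ih}K_i)M_i(A_{ih}+B_{ih}K_i)^T\prec M_j\quad\text{for all }h\text{ and }i\to j.\tag{3}$$

Restricting (2) to $\eta=0$ shows that this is necessary for a DPO design to exist.

**Definition 2.** Let $0<\lambda\le1$. A family of sets $X_i$ is *$\lambda$-contractive* if every $x\in X_i$ has a $z\in\mathcal Z$ with $\Pi z=x$ and $G_{ih}z\in\lambda X_j$ for all $h$ and $i\to j$.

This property is preserved by unions, closures and symmetric convex hulls. So there is a largest such family $\mathcal X_i^\lambda$, and its sets are compact, convex and symmetric. In particular, $\mathcal X_i^1$ is the *maximal feasible region*. It consists of all states from which some controller satisfies the constraints forever, for all admissible mode and membership sequences.

**Definition 3.** The *loss* of a plant is the infimum of the numbers $\gamma$ for which some DPO design satisfies $\mathcal X_i^\lambda\subseteq\gamma\Sigma_i$ for all $i$. For a fixed graph and fixed $t$, let $\Gamma_n(\lambda)$ be the supremum of the loss over all quadratically stabilizable plants with $n$ states, any number of inputs and any $\mathcal Z$.

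Let $\mathcal S$ be the compact convex set of tuples $S_i\succeq0$ satisfying the linear matrix inequalities
$$\mathcal E(S_i)\subseteq\mathcal Z,\qquad G_{ih}S_iG_{ih}^T\preceq\Pi S_j\Pi^T\quad\text{for all }h\text{ and }i\to j.\tag{4}$$
The following lemma is the jump-system form of the main observation of [4].

**Lemma 1.** (a) For every DPO design there is $S\in\mathcal S$ with $\Sigma_i=\mathcal E(\Pi S_i\Pi^T)$.

(b) Let $K_i$ satisfy (3), $S\in\mathcal S$ and $0<\varepsilon<1/2$. There is a DPO design with these gains and $\eta\in\mathbb R^n$ such that $\Sigma_i\supseteq\sqrt{1-2\varepsilon}\,\mathcal E(\Pi S_i\Pi^T)$. With the online problem (5) below it is recursively feasible, and $x_s\to0$ exponentially, uniformly over admissible mode and membership sequences. In particular, the closed loop is mean-square stable.

*Proof.* (a) Let $\mathcal E(S_i)$ be the image of $\mathcal E(\mathcal P_i^{-1})$ under $(x,\eta)\mapsto(x,K_ix+\mathcal C_i\eta)$. Projecting the invariance (2) onto $x$ gives (4).

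(b) Let $S_i^0=\left[\begin{smallmatrix}I\\K_i\end{smallmatrix}\right]M_i\left[\begin{smallmatrix}I\\K_i\end{smallmatrix}\right]^T$, with the $M_i$ scaled by a common factor so that $S^0\in\mathcal S$. Put
$$S_i'=(1-2\varepsilon)S_i+\varepsilon S_i^0,\qquad Q_i=\Pi S_i'\Pi^T\succ0,\qquad L_i=[0\ \ I]S_i'\Pi^TQ_i^{-1}.$$
A Schur complement gives $\left[\begin{smallmatrix}I\\L_i\end{smallmatrix}\right]Q_i\left[\begin{smallmatrix}I\\L_i\end{smallmatrix}\right]^T\preceq S_i'$. Hence $\mathcal A_{ihj}=A_{ih}+B_{ih}L_i$ satisfies $\mathcal A_{ihj}Q_i\mathcal A_{ihj}^T\prec Q_j$.

Take $\mathcal C_i=L_i-K_i$. In the coordinates $(x-\eta,\eta)$, the matrix $\Xi_{ihj}$ becomes $\operatorname{diag}\{A_{ih}+B_{ih}K_i,\mathcal A_{ihj}\}$. Choose the ellipsoid $\mathcal E(\operatorname{diag}\{\varepsilon M_i,Q_i\})$ in these coordinates. It satisfies (2), and its image in $(x,u)$ lies in $\mathcal E(\varepsilon S_i^0+S_i')\subseteq\mathcal Z$. Its projection onto $x$ is $\mathcal E(\varepsilon M_i+Q_i)$, which gives the stated inclusion.

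The online problem is
$$\min_\eta\ \eta^TQ_i^{-1}\eta\quad\text{s.t.}\quad(x_s-\eta)^T(\varepsilon M_i)^{-1}(x_s-\eta)+\eta^TQ_i^{-1}\eta\le1.\tag{5}$$
By convexity, the prediction $\eta^+$ formed with the actual memberships is feasible at the next step. It reduces the cost by a fixed factor smaller than one, so $\eta_s$ decays exponentially. By (3), so does $x_s$. ∎

Thus the loss is the infimum of the $\gamma$ for which some $S\in\mathcal S$ has $\mathcal X_i^\lambda\subseteq\gamma\mathcal E(\Pi S_i\Pi^T)$ for all $i$. Appending a decoupled state with zero dynamics shows that $\Gamma_n(\lambda)$ is nondecreasing in $n$.

**Remark 2.** The controller in [1] has $v$ fuzzy rules, and invariance is imposed for every pair of current and next controller rules. Under (2), each rule is then a design by itself. The average of the $v$ corresponding tuples lies in $\mathcal S$, so the rules reduce the loss by a factor of at most $\sqrt v$. For fixed $v$, they change neither the threshold nor the orders of growth below.

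## 3. Ellipsoidal Approximation on a Graph

In this section we consider any finite directed graph, with loops and parallel edges allowed. Its edges carry nonnegative weights such that, at every node $i$,
$$\sum_{e\text{ out of }i}\alpha_e\le1,\qquad\sum_{e\text{ into }i}\beta_e\le1.\tag{6}$$
A subscript $w=e_1\cdots e_s$ denotes the product along a path, for example $T_w=T_{e_1}\cdots T_{e_s}$. Each node has an empty path, whose product is the identity.

### 3.1 A Bound on Sums over Paths

The following lemma plays the role of the Boyd–Doyle inequality [10]. That inequality is proved with Hankel singular values and relies on time invariance. Here a weighted sum of trace norms serves as a potential.

**Lemma 2.** Let each edge carry $T_e\in\mathbb R^{n\times n}$. Let $(y_x)$ and $(b_c)$ be finite families in $\mathbb R^n$, with each index $x$ or $c$ attached to a node. Suppose that, at every node $i$,
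$$\sum_{e\text{ out of }i}T_eT_e^T+\sum_{c\text{ at }i}b_cb_c^T\preceq I,\qquad\sum_{e\text{ into }i}T_e^TT_e+\sum_{x\text{ at }i}y_xy_x^T\preceq I.\tag{7}$$
Define
$$f_{xc}=\sum_w(\alpha_w\beta_w)^{1/4}\,|y_x^TT_wb_c|,$$
where $w$ runs over the paths from the node of $x$ to the node of $c$. Then the matrix $(f_{xc})$ has spectral norm at most $2n$. Moreover, $\sum_{|w|=s}(\alpha_w\beta_w)^{1/4}\|T_w\|_1$ is bounded in $s$.

*Proof.* Let $w$ end at $j$, let $e$ leave $j$, and put $P=|T_w|$. The Cauchy–Schwarz inequality for the trace norm gives
$$\sqrt{\alpha_e}\,\|T_wT_e\|_1=\sqrt{\alpha_e}\,\|PT_e\|_1\le\sqrt{\alpha_e}\,\|P^{1/2}\|_F\|P^{1/2}T_e\|_F\le\tfrac12\alpha_e\operatorname{tr}P+\tfrac12\operatorname{tr}(PT_eT_e^T).$$
Summing over $e$ and using (6) and (7),
$$\sum_{e\text{ out of }j}\sqrt{\alpha_e}\,\|T_{we}\|_1\le\|T_w\|_1-\tfrac12\sum_{c\text{ at }j}b_c^T|T_w|b_c.\tag{8}$$
Fix a node $i$, and let $\phi_s=\sum\sqrt{\alpha_w}\|T_w\|_1$, summed over the paths of length $s$ from $i$. Then $\phi_0=n$. Multiply (8) by $\sqrt{\alpha_w}$ and sum over $w$. This shows that $\phi_s$ is nonincreasing and, after telescoping, that
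$$\sum_{w\text{ from }i}\ \sum_{c\text{ at the end of }w}\sqrt{\alpha_w}\;b_c^T|T_w|b_c\le2n.\tag{9}$$
Reversing all edges and transposing all matrices gives, for every node $j$,
$$\sum_{w\text{ to }j}\ \sum_{x\text{ at the start of }w}\sqrt{\beta_w}\;y_x^T|T_w^T|y_x\le2n.\tag{10}$$

The singular value decomposition gives $|y^TTb|^2\le(b^T|T|b)(y^T|T^T|y)$. For nonnegative vectors $\nu,\mu$, Cauchy–Schwarz over the triples $(x,w,c)$ therefore yields
$$\sum_{x,c}\nu_xf_{xc}\mu_c\le\Big(\sum_{x,w,c}\nu_x^2\sqrt{\alpha_w}\,b_c^T|T_w|b_c\Big)^{1/2}\Big(\sum_{x,w,c}\mu_c^2\sqrt{\beta_w}\,y_x^T|T_w^T|y_x\Big)^{1/2}\le2n\|\nu\|_2\|\mu\|_2,$$
by (9) and (10). The last assertion follows from $2(\alpha_w\beta_w)^{1/4}\le\sqrt{\alpha_w}+\sqrt{\beta_w}$, the bound $\phi_s\le n$, and its reversed form. ∎

### 3.2 Invariant Ellipsoids

**Theorem 1.** Let positive weights satisfy (6). Give each node a set $X_i\subset\mathbb R^n$ and a nonempty compact symmetric convex set $\mathcal Z_i\subset\mathbb R^{n+m}$. Give each edge finitely many matrices $G_{ek}\in\mathbb R^{n\times(n+m)}$ and rates $\lambda_{ek}\ge0$ with
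$$\sum_k\lambda_{ek}\le(\alpha_e\beta_e)^{1/4}.\tag{11}$$
Suppose that every $x\in X_i$ has a $z\in\mathcal Z_i$ with $\Pi z=x$ and $G_{ek}z\in\lambda_{ek}X_j$ for all edges $e:i\to j$ and all $k$. Then there are $S_i\succeq0$ such that
$$X_i\subseteq\mathcal E(\Pi S_i\Pi^T),\qquad\mathcal E(S_i)\subseteq2n\,\mathcal Z_i,\qquad GS_iG^T\preceq\Pi S_j\Pi^T.\tag{12}$$
The last inequality holds for every edge $e:i\to j$ and every $G=\sum_k\delta_kG_{ek}$ with $|\delta_k|\le1$.

*Proof.* The proof has three steps.

*1) Duality.* By convexity it suffices to treat sign vectors $\delta$. The second condition in (12) says that $c^TS_ic\le4n^2$ for all $c$ in the polar of $\mathcal Z_i$. By compactness, it suffices to satisfy (12) in the following weaker form:

- only finitely many $x\in X_i$ are considered at each node;
- only finitely many $c$, spanning $\mathbb R^{n+m}$, are considered at each node;
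- $G$ is replaced by $G_{e\delta}=\tau\sum_k\delta_kG_{ek}$, for a fixed $\tau\in(0,1)$.

Suppose that this finite system has no solution. The set $\mathcal K=\{S:S_i\succeq0,\ c^TS_ic\le4n^2\}$ is compact and convex. Strict separation gives $Z_{e\delta}\succeq0$ and $W_x\succeq0$ such that
$$\max_{S\in\mathcal K}\sum_i\operatorname{tr}(\Delta_iS_i)<\sum_x\nu_x^2,\qquad\nu_x=(x^TW_xx)^{1/2},$$
where
$$\Delta_i=\Pi^TR_i\Pi-\sum_{e\text{ out of }i,\ \delta}G_{e\delta}^TZ_{e\delta}G_{e\delta},\qquad R_i=\sum_{e\text{ into }i,\ \delta}Z_{e\delta}+\sum_{x\text{ at }i}W_x.$$
Since $\mathcal K$ is strictly feasible, semidefinite duality provides $\mu_c\ge0$ with
$$\Delta_i\preceq\sum_{c\text{ at }i}\mu_c^2cc^T,\qquad2n\|\mu\|_2<\|\nu\|_2.\tag{13}$$

*2) Factorization.* We use Douglas' lemma [15]: if $X^TX\preceq Y^TY$, then $X=CY$ for a contraction $C$. Applied to (13), it gives at each node a contractive block row $[V_{e\delta},\,b_c]$ with
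$$R_i^{1/2}\Pi=\sum_{e\text{ out of }i,\ \delta}V_{e\delta}Z_{e\delta}^{1/2}G_{e\delta}+\sum_{c\text{ at }i}\mu_cb_cc^T.\tag{14}$$
Applied to the definition of $R_j$, it gives a contractive block column with blocks $U_{e\delta}$ ($e$ into $j$) and $Y_x$ ($x$ at $j$) such that
$$Z_{e\delta}^{1/2}=U_{e\delta}R_j^{1/2},\qquad W_x^{1/2}=Y_xR_j^{1/2}.$$
Choose a unit vector $v_x$ with $v_x^TW_x^{1/2}x=\nu_x$, and put $y_x=Y_x^Tv_x$. Then $y_xy_x^T\preceq Y_x^TY_x$ and $\nu_x=y_x^TR_j^{1/2}x$.

Replace each edge $e$ by the parallel edges $g=(e,k)$, and put
$$\pi_g=\frac{\lambda_{ek}}{(\alpha_e\beta_e)^{1/4}},\quad\alpha_g=\pi_g\alpha_e,\quad\beta_g=\pi_g\beta_e,\quad\hat T_g=\sum_\delta\delta_kV_{e\delta}U_{e\delta},\quad T_g=\sqrt{\pi_g}\,\hat T_g.$$
The matrix $\hat T_g$ is the product of a contractive row, a diagonal sign matrix and a contractive column. Hence
$$\hat T_g\hat T_g^T\preceq\sum_\delta V_{e\delta}V_{e\delta}^T,\qquad\hat T_g^T\hat T_g\preceq\sum_\delta U_{e\delta}^TU_{e\delta}.$$
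By (11), $\sum_k\pi_{(e,k)}\le1$, so the new graph satisfies (6) and (7). Also $\lambda_g\hat T_g=(\alpha_g\beta_g)^{1/4}T_g$, and (14) becomes
$$R_i^{1/2}\Pi=\tau\sum_{g:i\to j}\hat T_gR_j^{1/2}G_g+\sum_{c\text{ at }i}\mu_cb_cc^T.\tag{15}$$

*3) Expansion along the scenario tree.* Fix $x$ at node $i$. Applying the hypothesis repeatedly, choose for every path $w$ from $i$ a point $z_w$ in the constraint set of its last node, with
$$\Pi z_\emptyset=x,\qquad G_gz_w=\lambda_g\Pi z_{wg}.$$
Apply (15) to these points and iterate. The remainder after $s$ steps is $O(\tau^s)$, by the last assertion of Lemma 2. Therefore
$$\nu_x=\sum_w\ \sum_{c\text{ at the end of }w}\tau^{|w|}(\alpha_w\beta_w)^{1/4}\,(y_x^TT_wb_c)\,\mu_c\,c^Tz_w\le\sum_cf_{xc}\mu_c,$$
because $|c^Tz_w|\le1$. Lemma 2 gives $\|\nu\|_2\le2n\|\mu\|_2$, which contradicts (13). ∎

**Remark 3.** Weights can always be chosen so that the right side of (11), for $e:i\to j$, equals $(\deg^{\rm out}(i)\deg^{\rm in}(j))^{-1/4}$. Strict contraction is then required only where the graph branches or merges. In particular, Theorem 1 covers periodic plants with no stability margin, and the factor does not depend on the period. The constant $2n$ cannot be lowered below $2n-1$, by Lemma 4.

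## 4. Size of the Initial Feasible Region

### 4.1 Passing to the Transition Graph

**Lemma 3.** Take one class of the transition graph, and replace each transition inside it by $t'$ parallel edges. Theorem 1 holds on this graph with $(t'\rho)^{-1/2}$ on the right side of (11) and $2\chi n$ in place of $2n$.

*Proof.* If the class has no edge, apply Theorem 1 directly. Otherwise let $\rho'\le\rho$ be the Perron root of the class, and normalize so that $\min_i\kappa_i=1$. For $e:i\to j$, the weights
$$\alpha_e=\frac{r_j}{t'\rho'r_i},\qquad\beta_e=\frac{l_i}{t'\rho'l_j}$$
satisfy (6), and $(\alpha_e\beta_e)^{1/4}=(t'\rho')^{-1/2}\kappa_i/\kappa_j$. Apply Theorem 1 to the sets $\kappa_iX_i$ and $\kappa_i\mathcal Z_i$, whose rates are $\lambda_{ek}\kappa_i/\kappa_j$. The claim follows from $1\le\kappa_i\le\chi$. ∎

### 4.2 Construction of Worst-Case Plants

In all our lower bounds, $B_{ih}=0$ and $\mathcal Z$ is the unit cube. Call $a=(i,h)$ a *letter*. For such plants, $x\in\mathcal X_i^\lambda$ whenever every admissible product of $s$ plant matrices maps $x$ into $\lambda^s$ times the unit cube, for all $s\ge0$.

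We start with a discrete-time form of Feron's example [8], in coordinates that allow copies of it to be connected in series.

**Lemma 4.** For every $n$ and $\varepsilon\in(0,1)$ there are $F,\Theta\in\mathbb R^{n\times n}$, with $F$ Schur stable, such that:

(a) $F^s\mathbf e_1\in[-1,1]\times[-\varepsilon,\varepsilon]^{n-1}$ for all $s\ge0$;

(b) every $F$-invariant ellipsoid is $\Theta$-invariant;

(c) $\|F\Theta\mathbf e_1-(2n-1)\mathbf e_1\|_\infty\le\varepsilon$.

*Proof.* For small $\tau>0$, put $\sigma_k=1-\tau^{2k}$, $a_k=1-\tau^{2k+1}$ and
$$F_0=\operatorname{diag}\{\sigma_1,\dots,\sigma_n\},\qquad\varphi(z)=\prod_{k<n}\frac{a_k-z}{1-a_kz}.$$
Then $\varphi(\sigma_k)\to(-1)^{k-1}$ as $\tau\to0$. Let $c_k=2(-1)^{k-1}$ for $k<n$, and $c_n=(-1)^{n-1}$. The tail sums of $c$ are $\pm1$, and $c^T\mathbf 1=1$. Since $0\le\sigma_1^s\le\dots\le\sigma_n^s\le1$, summation by parts gives $|c^TF_0^s\mathbf 1|\le1$. On the other hand, $c^TF_0\varphi(F_0)\mathbf 1\to2n-1$.

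Fix $\tau$ small. Let $V$ have first row $c^T$, and let its other rows be a sufficiently small multiple of a basis of $\mathbf 1^\perp$. Then $V$ is invertible and $V\mathbf 1=\mathbf e_1$. The matrices $F=VF_0V^{-1}$ and $\Theta=\varphi(F)$ satisfy (a) and (c).

For (b), $F$ is a contraction on the span of an invariant ellipsoid, in the norm that the ellipsoid defines. Von Neumann's inequality [16] states that $\|\varphi(F)\|\le\sup_{|z|\le1}|\varphi(z)|$ in that norm, and the right side equals one. ∎

Call a family $\hat A_a\in\mathbb R^{D\times D}$ *normalized* if all entries of all its products lie in $[-1,1]$. Its *quadratic limit* $\hat\lambda>0$ is the supremum of the $\lambda$ for which the plant $(\lambda\hat A_a)$ satisfies (3). The next lemma spreads the Hadamard-type example of Ando and Shih [12] along the paths of the graph.

**Lemma 5.** Let $\lambda_*=(t\rho)^{-1/2}$.

(a) For every $\lambda>\lambda_*$ and every integer $J\ge1$ there is a normalized family with $\hat\lambda<\lambda$ and the following property. The plant $(\lambda\hat A_a)$ has no invariant family of sets with nonempty interior, each of which is a union of at most $J$ ellipsoids.

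(b) If all $p_{ij}>0$, there is a normalized family with $D=2(Nt)^2$ and $\hat\lambda\le\lambda_*$.

*Proof.* (a) Choose a mode $i_0$ in a class with Perron root $\rho$. The letter sequences of length $\ell$ that lead from $i_0$ back to $i_0$ number $t^\ell(\mathbb A^\ell)_{i_0i_0}$, and this number has upper growth rate $t\rho>\lambda^{-2}$. So for some $\ell$ there is a set $\mathcal W$ of such sequences whose size $H$ is a power of two and satisfies $H\lambda^{2\ell}>J$. Let $g_w$, $w\in\mathcal W$, be the columns of an $H\times H$ Hadamard matrix.

The state space has basis $\mathbf e_{w,s}$, with $w=w_0\cdots w_{\ell-1}\in\mathcal W$ and $0\le s<\ell$. We call $s$ the layer, and regard $g_w$ as a vector in layer $0$. Define
$$\hat A_a\mathbf e_{w,s}=\begin{cases}\mathbf e_{w,s+1},&a=w_s,\ s<\ell-1,\\ g_w,&a=w_s,\ s=\ell-1,\\0,&a\ne w_s.\end{cases}$$
On layer $0$, fewer than $\ell$ letters only delete entries and shift the layer. A sequence $w$ of $\ell$ letters preserves every layer. It acts on layer $0$ as $g_w\mathbf e_{w,0}^T$ if $w\in\mathcal W$, and as zero otherwise. Hence every trajectory of a basis vector has entries in $\{0,\pm1\}$, and the family is normalized.

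Suppose that the set at mode $i_0$ of an invariant family is a union of $J$ ellipsoids. Let $\mathcal E(Q_1),\dots,\mathcal E(Q_J)$ be their projections onto layer $0$, with $Q_1$ of largest trace, and put $Q=\sum_vQ_v$. By invariance, $\lambda^\ell\sqrt{(Q_1)_{ww}}\,g_w$ lies in one of these projections. Thus $Q\succeq\lambda^{2\ell}(Q_1)_{ww}\,g_wg_w^T$ for each $w$. Computing the trace in the orthonormal basis $g_w/\sqrt H$,
$$J\operatorname{tr}Q_1\ge\operatorname{tr}Q\ge H\lambda^{2\ell}\operatorname{tr}Q_1.$$
This forces $Q=0$, so the set has empty interior. The same argument with one ellipsoid gives $\hat\lambda\le H^{-1/(2\ell)}<\lambda$.

(b) There are $q=Nt$ letters, every sequence of them is admissible, and $\lambda_*=q^{-1/2}$. Let $g_a\in\mathbb C^q$ be the columns of the Fourier matrix, with entries of modulus one. On $\mathbb C^q\otimes\mathbb C^q\cong\mathbb R^{D}$, define
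$$\hat A_a(v\otimes v')=v_a\;v'\otimes g_a.$$
This formula preserves the set of simple tensors whose factors have entries of modulus at most one, so the family is normalized.

Let $P_{ab}$ and $P'_{ab}$ be the orthogonal projectors onto the complex lines through $\mathbf e_a\otimes\mathbf e_b$ and $\mathbf e_b\otimes g_a$. As real matrices, they satisfy
$$\hat A_a^TP'_{ab}\hat A_a=qP_{ab},\qquad\sum_aP'_{ab}=\sum_cP_{bc}.$$
Suppose that (3) holds for $(\lambda_*\hat A_a)$, and write $M_a$ for the matrix of the mode of $a$. Then $\operatorname{tr}(P_{ab}M_a)<\operatorname{tr}(P'_{ab}M_b)$ for all $a,b$. The two sides have the same sum over $a,b$, which is a contradiction. ∎

At its quadratic limit, a normalized family transfers the loss of any single matrix to the jump system.

**Lemma 6.** Let $(\hat A_a)$ be normalized, with $\hat\lambda\le\lambda\le1$. Let $F\in\mathbb R^{n'\times n'}$ be Schur stable, and suppose that $(\hat\lambda/\lambda)^s\|F^s\mathbf e_1\|_\infty\le C$ for all $s\ge0$. If $\gamma>\Gamma_{Dn'}(\lambda)$, then some $F$-invariant ellipsoid in the unit cube contains $\mathbf e_1/(DC\gamma)$.

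*Proof.* Consider the plant $A_a=\hat\lambda\hat A_a\otimes F$. Choose $\tau\in(0,1)$ and $M\succ0$ with $FMF^T\preceq\tau^2M$, and let $M_i$ satisfy (3) for $(\tau\hat\lambda\hat A_a)$. Then the matrices $M_i\otimes M$ satisfy (3) for this plant.

Each set $\mathcal X_i^\lambda$ contains all the points $(\mathbf e_k\otimes\mathbf e_1)/C$. Hence there is an invariant family $\mathcal E(Q_i)$ in the unit cube that contains these points divided by $\gamma$. Averaging over $k$ gives
$$Q_i\succeq D^{-1}(C\gamma)^{-2}\,I\otimes\mathbf e_1\mathbf e_1^T.\tag{16}$$

Condition (3) is open, so it fails for $(\hat\lambda\hat A_a)$. By separation, there are $Z_e\succeq0$, indexed by $e=(i,h,j)$ with $i\to j$, such that $\sum_e\operatorname{tr}Z_e=1$ and
$$R_i:=\sum_{e\text{ into }i}Z_e\preceq\hat\lambda^2\sum_{e\text{ out of }i}\hat A_{ih}^TZ_e\hat A_{ih}.$$
Define $\bar Q$ by $v^T\bar Qv=\sum_i\operatorname{tr}[(R_i\otimes vv^T)Q_i]$. Invariance of the $Q_i$ and the last inequality give
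$$v^T\bar Qv\ge\sum_{e=(i,h,j)}\operatorname{tr}\big[(\hat\lambda^2\hat A_{ih}^TZ_e\hat A_{ih}\otimes F^Tvv^TF)\,Q_i\big]\ge v^TF\bar QF^Tv.$$
The diagonal entries of $Q_i$ are at most $1$, so those of $\bar Q$ are at most $D$. By (16), $\bar Q\succeq D^{-1}(C\gamma)^{-2}\mathbf e_1\mathbf e_1^T$. The ellipsoid $\mathcal E(\bar Q/D)$ has the required properties. ∎

### 4.3 Main Results and Algorithm

**Theorem 2.** Fix the transition graph and $t$. Let $\lambda_*=(t\rho)^{-1/2}$ and $0<\lambda\le1$.

(i) If $\lambda\le\lambda_*$, then $\Gamma_n(\lambda)\le(2\chi n)^d$.

(ii) If $\lambda<\lambda_*$, then $\sqrt n\le\Gamma_n(\lambda)\le\sqrt{C_\lambda n}$, where $C_\lambda$ is the largest column sum of $(I-t\lambda^2\mathbb A)^{-1}$.

(iii) If $\lambda>\lambda_*$, then $\Gamma_n(\lambda)=\infty$ for all sufficiently large $n$. If quadratic stabilizability is not required, then for every $J$ there is also a plant whose sets $\mathcal X_i^\lambda$ have nonempty interior, but which has no control invariant family of sets with nonempty interior that are unions of at most $J$ ellipsoids.

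(iv) If all $p_{ij}>0$ and $D=2(Nt)^2$, then $(2\lfloor n/D\rfloor-1)/D\le\Gamma_n(\lambda_*)\le2n$.

*Proof.* (i) Put $\gamma=2\chi n$ and
$$\mathcal Z_i=\{z\in\mathcal Z:\ G_{ih}z\in\lambda\mathcal X_j^\lambda\text{ for all }h\text{ and }i\to j\}.$$
Apply Lemma 3 to each class, with $X_i=\mathcal X_i^\lambda$, $t'=t$, and one matrix $G_{ih}$ per edge. This gives matrices $S_i$ that satisfy the invariance conditions inside each class, with
$$\mathcal X_i^\lambda\subseteq\mathcal E(\Pi S_i\Pi^T),\qquad\mathcal E(S_i)\subseteq\gamma\mathcal Z_i.$$

Let $d_i\le d$ be the largest number of classes visited by a path ending at $i$, and put $\tilde S_i=\gamma^{2(d_i-1)}S_i$. The number $d_i$ is constant on each class. If $i\to j$ leaves a class, then $d_j\ge d_i+1$, so
$$G_{ih}\mathcal E(\tilde S_i)\subseteq\gamma^{d_i}\mathcal X_j^\lambda\subseteq\mathcal E(\Pi\tilde S_j\Pi^T).$$
Thus $\gamma^{-2d}\tilde S\in\mathcal S$, and the loss is at most $\gamma^d$ by Lemma 1.

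(ii) The zero plant gives the lower bound, since its sets $\mathcal X_i^\lambda$ are cubes. The upper bound is the standard Gramian construction (compare [13, 14]). By John's theorem there are points $x_{ik}\in\mathcal X_i^\lambda$ and weights $\omega_{ik}\ge0$ with
$$\sum_k\omega_{ik}\le n,\qquad\mathcal X_i^\lambda\subseteq\mathcal E\Big(\sum_k\omega_{ik}x_{ik}x_{ik}^T\Big).$$
From $x_{ik}$, contractivity produces state-input pairs $z_{ik,w}\in\lambda^{|w|}\mathcal Z$ along all paths $w$ of modes and rules. Put
$$S_j=\sum_{i,k}\omega_{ik}\sum_{w\text{ from }i\text{ to }j}z_{ik,w}z_{ik,w}^T.$$
There are $t^s(\mathbb A^s)_{ij}$ paths of length $s$ from $i$ to $j$, so $\mathcal E(S_j)\subseteq\sqrt{C_\lambda n}\,\mathcal Z$. If $i\to j$, every term of $G_{ih}S_iG_{ih}^T$ is a distinct term of $\Pi S_j\Pi^T$, which gives invariance. The empty paths give $\mathcal X_j^\lambda\subseteq\mathcal E(\Pi S_j\Pi^T)$.

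(iii) Take the family of Lemma 5(a). The sets $\mathcal X_i^\lambda$ of the plant $(\lambda\hat A_a)$ contain all basis vectors, which proves the second claim.

For the first claim, apply Lemma 6 with $F=\tau\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $0<\tau<1$. Since $\hat\lambda<\lambda$, the finite constant $C=\sup_s(s+1)(\hat\lambda/\lambda)^s$ works for every $\tau$. If $\gamma>\Gamma_{2D}(\lambda)$, then the orbit of $\mathbf e_1/(DC\gamma)$ under $F$ stays in the unit cube. So $s\tau^s\le DC\gamma$ for all $s$ and all $\tau<1$, which is impossible. Hence $\Gamma_n(\lambda)=\infty$ for $n\ge2D$.

(iv) The upper bound is (i) with $\chi=d=1$. For the lower bound assume $n\ge D$. Apply Lemma 6 with $C=1$ to the family of Lemma 5(b) and the matrix $F$ of Lemma 4 in dimension $n'=\lfloor n/D\rfloor$. The resulting ellipsoid contains $F\Theta\mathbf e_1/(D\gamma)$, so $D\gamma\ge2n'-1-\varepsilon$. Let $\varepsilon\to0$. ∎

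**Theorem 3.** The worst-case loss $\Gamma_n(1)$ with respect to the maximal feasible region is finite for all $n$ if and only if $t=1$ and no mode lies on two different simple cycles. (A self-loop counts as a cycle.) If, in addition, every mode lies on a cycle, then
$$(2n-1)^d\le\Gamma_n(1)\le(2n)^d.$$

*Proof.* By Theorem 2, finiteness for all $n$ is equivalent to $t\rho=1$. By the Perron–Frobenius theorem, $\rho=1$ exactly when each class that contains an edge is a single cycle. In that case $\chi=1$, which gives the upper bound.

For the lower bound, take a path through $d$ classes, entering them at modes $i_1,\dots,i_d$. Put $A_{i_k}=F_k$, where $(F_k,\Theta_k)$ comes from Lemma 4 with accuracy $\varepsilon_k$. Put $A_i=I$ at the other modes of these classes, and $A_i=0$ elsewhere.

The product around each cycle is Schur stable, so (3) can be solved inside each class. Multiplying these solutions by constants that increase fast enough with $d_i$ shows that the plant is quadratically stabilizable.

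Every nonzero product along a path has the form $F_d^{s_d}\cdots F_1^{s_1}$. Given $\varepsilon>0$, choose $\varepsilon_d,\varepsilon_{d-1},\dots,\varepsilon_1$ in this order, each small relative to the matrices already chosen. The powers of those matrices are bounded, so Lemma 4(a) and (c) allow us to arrange that
$$\|F_d^{s_d}\cdots F_1^{s_1}\mathbf e_1\|_\infty\le1+\varepsilon\quad\text{for all }s_k\ge0,\qquad\|F_d\Theta_d\cdots F_1\Theta_1\mathbf e_1\|_\infty\ge(2n-1)^d-\varepsilon.$$
The first inequality gives $\mathbf e_1/(1+\varepsilon)\in\mathcal X_{i_1}^1$.

For any DPO design, going around the cycle of $i_k$ shows that $F_k\Sigma_{i_k}\subseteq\Sigma_{i_k}$. By Lemma 4(b), also $\Theta_k\Sigma_{i_k}\subseteq\Sigma_{i_k}$. For $k<d$, going to the next class shows that $F_k\Sigma_{i_k}\subseteq\Sigma_{i_{k+1}}$. So $F_d\Theta_d\cdots F_1\Theta_1$ maps $\Sigma_{i_1}$ into the unit cube, and the loss is at least $((2n-1)^d-\varepsilon)/(1+\varepsilon)$. ∎

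A model built from $p$ sector nonlinearities has $2^p$ rules, which makes $\lambda_*$ small. The next theorem uses the structure of such models to remove the number of rules.

**Theorem 4.** Let the chain be irreducible and the plant quadratically stabilizable. Suppose that $G_{ih}=\sum_{k=0}^p\delta_{hk}G_i^{(k)}$ with $|\delta_{hk}|\le1$. Let $X_i$ be sets and $\lambda_{ik}\ge0$ be rates with
$$\sum_{k=0}^p\lambda_{ik}\le\rho^{-1/2}.$$
Suppose that every $x\in X_i$ has a $z\in\mathcal Z$ with $\Pi z=x$ and $G_i^{(k)}z\in\lambda_{ik}X_j$ for all $k$ and $i\to j$. Then, for every $\gamma>2\chi n$, some DPO design satisfies $X_i\subseteq\gamma\Sigma_i$ for all $i$.

*Proof.* Apply Lemma 3 with $t'=1$ and $\mathcal Z_i=\mathcal Z$, giving each edge out of $i$ the matrices $G_i^{(0)},\dots,G_i^{(p)}$. The resulting tuple, divided by $(2\chi n)^2$, lies in $\mathcal S$. Now apply Lemma 1(b). ∎

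**Remark 4.** For a T-S plant without jumps, Theorem 4 asks only that the nominal contraction rate and the gains of the nonlinear terms add up to at most one. The certifying set and controller may be arbitrarily complicated. No strict margin is needed, so the factor $2n$ does not deteriorate under fast sampling.

The benchmark sets need not be computed in order to obtain a guarantee. The following algorithm uses a volume objective, as in [1, 4].

**Algorithm 1: Offline Part**

1. Choose terminal gains $K_i$ satisfying (3).
2. Maximize $\sum_i\log\det(\Pi S_i\Pi^T)$ subject to (4).
3. Form the design of Lemma 1(b) from the maximizer, with a small $\varepsilon$.

**Algorithm 2: Online Part**

1. Measure $x_s$ and $i=\zeta_s$, and solve (5).
2. Apply $u_s=K_ix_s+\mathcal C_i\eta_s$.

**Remark 5.** Let $S^*$ be the maximizer and $Q_i^*=\Pi S_i^*\Pi^T$. First-order optimality gives $\sum_i\operatorname{tr}((Q_i^*)^{-1}\Pi S_i\Pi^T)\le Nn$ for every $S\in\mathcal S$. Hence $\Pi S_i\Pi^T\preceq Nn\,Q_i^*$. This single design therefore meets all the upper bounds above, up to a further factor $\sqrt{Nn/(1-2\varepsilon)}$.

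## 5. Illustrative Example

### 5.1 Example

Take one mode, two rules, $B_h=0$, the unit square as state constraint, and
$$A_\pm=\begin{bmatrix}a&0\\\pm1&0\end{bmatrix},\qquad0<a<1.$$
This plant is quadratically stable, and $\lambda_*=1/\sqrt2$. For $a\le\lambda\le1$ we have $\mathcal X^\lambda=[-\lambda,\lambda]\times[-1,1]$. For $\lambda<a$ the set is the segment $\{0\}\times[-1,1]$.

### 5.2 Solving the Off-line Part

The problem is symmetric under a sign change of the second state. By convexity of $\mathcal S$, it suffices to consider diagonal $Q$. Invariance then reads $Q_{11}\le(1-a^2)Q_{22}$, so the best ellipsoid is $\mathcal E(\operatorname{diag}\{1-a^2,1\})$. For $a\le\lambda$, the loss is
$$\Big(1+\frac{\lambda^2}{1-a^2}\Big)^{1/2}.$$

### 5.3 Discussion and Analysis

At $\lambda=\lambda_*$ the loss never exceeds $\sqrt2$, in agreement with Theorem 2(i). With respect to the maximal feasible region, it is about $22.4$ for $a=0.999$ and is unbounded as $a\to1$. No choice of terminal gain or prediction dynamics improves this.

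The example also shows a limitation of Theorem 2(i): the benchmark $\mathcal X^{\lambda_*}$ degenerates when $a>\lambda_*$. Theorem 4 remains informative there. It applies to the box $[-(1-a),1-a]\times[-1,1]$, with nominal rate $a$ and nonlinear gain $1-a$.

The robot arm in [1] has two rules and four modes, and all transitions are possible. For that structure $\lambda_*=1/\sqrt8$. Theorem 2 concerns the worst plant with this structure, and does not say that the loss is large for the arm itself.

## 6. Conclusion

For quadratically stabilizable FMJSs with bounded symmetric constraints and arbitrary unmeasured memberships, DPO captures a plant-independent fraction of the maximal $\lambda$-contractive region in every dimension exactly when
$$\log(1/\lambda)\ge\tfrac12\log(t\rho).$$
In words, the decay rate must be at least half the entropy of the mode and rule sequences. The guarantee at the threshold follows from a John theorem on directed graphs.

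For a general irreducible graph, we only know that the worst-case loss at the threshold lies between $\sqrt n$ and $2\chi n$. Its order is linear for complete graphs, and for a cycle with one rule. Closed-loop cost, asymmetric constraints and designs that use the shape of the membership functions are not treated here.
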